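\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,array,hhline}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{One-shot Distributed Learning with and without Server Data: A Classification of Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-shot distributed learning, $m$ workers each fit an empirical risk minimizer to $n$ observations and report it to a server. When $m$ is much larger than $n$, local bias generally keeps the average of these fits from reaching the mean squared error (MSE) order of pooled data. A server with $p$ observations of its own can repair this. We ask when such observations are necessary if the server may combine the fits in any way.

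We answer this question loss by loss, in the local minimax sense, for nondegenerate analytic convex losses in any fixed dimension and polynomially many workers. The answer depends on one invariant, the degree $D$ of the Hessian of the loss as a polynomial in its gradient. If $D\leq1$, the local fits determine the pooled estimator. If $D=2$, their empirical moments reveal the bias to every order. The pooled MSE order is then attained with $p=0$ near generic distributions, although the pooled constant is not. For every other loss, the pooled order is attainable if and only if $p=\Omega(m/n)$. For example, the log-cosh loss needs no server data, whereas the pseudo-Huber, least-squares and logistic losses do. For these three, no function of the local fits alone improves on the order of their plain average.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many learning systems keep their data on a large number of devices and can afford a single upload from each. The simplest protocol asks every worker to fit the model to its own observations and send the parameters to a server. The workers run an ordinary training routine, and all remaining design freedom lies with the server.

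Suppose that $m$ workers hold $n$ observations each and the server holds $p$ more, all drawn independently from one distribution. Empirical risk minimization (ERM) on the pooled $N=mn+p$ observations has MSE of order $1/N$. A local fit typically has bias of order $1/n$, which survives averaging and dominates once $m$ outgrows $n$. Tepav\v{c}evi\'c et al.~\cite{source} asked whether server data can close this gap and how much is required, and they settled this for two choices of averaging weights. The server, however, sees the entire cloud of local fits. Its spread and asymmetry may carry information about the bias that a fixed weighted average discards.

\noindent\textbf{Key research question.}
\emph{For which losses do the local fits contain enough information to reach the pooled-data MSE order, and how much server data do the remaining losses require?}

\subsection{Related work}

Tepav\v{c}evi\'c et al.~\cite{source} assume a local bias of order $n^{-\alpha}$. In the usual case $\alpha=1$ with $m=\omega(n)$, sample-size weighting reaches the pooled order exactly when $p=\Omega(m^2)$, and the server's own estimator does so exactly when $p=\Omega(mn)$. They leave other aggregation rules open. We keep their messages and allow every rule.

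Zhang et al.~\cite{zhang} bound the MSE of averaging by $\cO((mn)^{-1}+n^{-2})$, and Rosenblatt and Nadler~\cite{rosenblatt} compute its second-order behavior. More workers can be accommodated if each one also computes a bias correction~\cite{zhang,gu}. Minsker and Strawn~\cite{minsker} merge unmodified fits by robust location estimates, with guarantees governed by the accuracy of the normal approximation. Our rule uses the departure from normality to estimate the bias.

Liu and Ihler~\cite{liu} give the closest structural result. For correctly specified models and a fixed number of workers, they show that local maximum likelihood estimators can be merged exactly in full exponential families, and that statistical curvature controls the second-order loss otherwise. Our case $D\leq1$ is their exact merging, stated for M-estimators. We study growing $m$ with an unknown distribution, where the leading order is at stake. The class of losses that preserve this order turns out to be strictly larger.

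Jordan et al.~\cite{jordan} and Yin~\cite{yin} combine data at a central machine with gradients evaluated at a broadcast point. Yin also uses the dispersion of the local fits to estimate the Hessian. Our protocol has no broadcast. Salehkaleybar et al.~\cite{saleh} allow arbitrary messages of limited length and obtain rates for the worst loss in a smoothness class. Our lower bounds concern each individual loss.

The proofs use classical moment expansions~\cite{bg,rilstone} and the saddlepoint form of the density of an M-estimator~\cite{field,skovgaard,afr}. We prove the versions that we need. The condition $D\leq2$ parallels the quadratic variance functions of Morris~\cite{morris}, which are defined by the same relation between the first two derivatives of a cumulant function.

\subsection{Contributions}

\begin{itemize}
\item We show that losses whose Hessian is quadratic in the gradient generically reach the pooled order from unmodified local fits, with no server data and any polynomial number of workers.
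\item We prove the converse in every dimension. For every other loss, $p=\Omega(m/n)$ is necessary near every distribution, and it is also sufficient. The key step is a rigidity theorem: if the leading bias is a function of the location, covariance and skewness of the local fit, then $D\leq2$.
\item We show that the pooled constant survives without server data exactly when $D\leq1$. We also find the local minimax order for every loss of infinite degree, including least squares and logistic regression.
\end{itemize}

\par\smallskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:results} states the classification, and Section~\ref{sec:examples} applies it to specific losses. All proofs are in the appendices.

\par\smallskip
\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of an array, and $\nabla$ differentiates in the parameter. For a tensor $A$, we write $A[u^j]$ for its contraction with $j$ copies of a vector $u$, and $A[V]$ for its contraction with a matrix $V$. For a signed measure $\mu$, we put $\mu(\phi)=\int\phi\,d\mu$. The symbols $\cO,\Omega,\Theta,o,\omega$ refer to $n\to\infty$. Positive constants $c,C$ may change between lines and never depend on $m,n,p$.

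\section{Problem Formulation and Assumptions}
\label{sec:setup}

Fix a loss $f(\theta;x)$, where $\theta\in\Theta\subset\R^d$ and $x\in\cX\subset\R^{d'}$, and write
\[
g=\nabla f,\qquad h=\nabla^2f.
\]
The target $\theta^*=\theta^*(P)$ minimizes $F_P(\theta)=\E_Pf(\theta;X)$ over $\Theta$. With $g$ and $h$ evaluated at $(\theta^*;X)$, let
\[
H=\E h,\qquad K=\E gg^\top,\qquad V=H^{-1}KH^{-1}.
\]
Let $\cP$ be the set of distributions on $\cX$ that have a Lebesgue density and satisfy $\theta^*\in\inte\Theta$, $H\succ0$ and $K\succ0$. Open sets and neighborhoods in $\cP$ refer to total variation distance.

We denote by $\hat\theta_n$ the ERM on $n$ observations, with a fixed measurable choice in case of ties. The workers send independent copies $\theta_1,\ldots,\theta_m$ of $\hat\theta_n$, whose mean is $\bar\theta$. For $p>0$, the server's own ERM is $\theta_0$.

An \emph{aggregation rule} $\tilde\theta$ is any measurable function of $\theta_1,\ldots,\theta_m$ and the $p$ raw server observations. It may depend on $f,m,n,p$. For $\cU\subseteq\cP$, define
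\[
\cR(\cU)=\inf_{\tilde\theta}\sup_{P\in\cU}\E_P\|\tilde\theta-\theta^*(P)\|^2.
\]

\begin{definition}[Attainability]
The pooled order is \emph{attainable at} $P$ if $\cR(\cU)=\cO(1/N)$ for some neighborhood $\cU$ of $P$ that does not depend on $n$.
\end{definition}

\begin{definition}[Degree of a loss]
The \emph{degree} $D$ is the least nonnegative integer with the following property. For every $\theta$ in some nonempty open subset of $\Theta$, there is a matrix-valued polynomial $Q_\theta$ of degree at most $D$ such that
\begin{equation}
h(\theta;x)=Q_\theta\bigl(g(\theta;x)\bigr)\quad\text{for all }x\in\cX.
\label{eq:degree}
\end{equation}
If there is no such integer, then $D=\infty$.
\end{definition}

The degree does not involve $P$, and adding a deterministic penalty does not change it. We work under three assumptions.

\begin{assumption}[Domains]
\label{ass:1}
The set $\Theta$ is compact and convex with nonempty interior. The set $\cX$ is bounded, open and connected.
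\end{assumption}

\begin{assumption}[Analytic convex loss]
\label{ass:2}
The loss is real analytic on a neighborhood of $\Theta\times\overline{\cX}$ and convex in $\theta\in\Theta$.
\end{assumption}

\begin{assumption}[Nondegeneracy]
\label{ass:3}
At some point $(\theta^\circ,x^\circ)\in\inte\Theta\times\cX$, we have $g=0$, $h\succ0$, and the Jacobian $\partial_xg$ has rank $d$.
\end{assumption}

Assumption~\ref{ass:3} says that some single observation has a well-defined fit, which can be moved in every direction by moving the observation. Unpenalized least squares and logistic regression can violate it, and Section~\ref{sec:regression} covers them separately.

Throughout, $m=m(n)$ and $p=p(n)\geq0$ are integer sequences with
\[
2\leq m\leq n^r
\]
for an arbitrary fixed integer $r\geq1$.

\section{Results}
\label{sec:results}

We begin with the MSE order, then turn to the leading constant, and finally explain the role of the degree.

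\subsection{Arbitrary aggregation rules}

\begin{theorem}[Degree at most two]
\label{thm:upper}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, let $D\leq2$. There is an open dense set $\cP_r\subseteq\cP$ with the following properties.
\begin{enumerate}
\item For every $p\geq0$, the pooled order is attainable at each $P\in\cP_r$. For $p=0$, the rule uses only the first $r+1$ empirical moments of $\theta_1,\ldots,\theta_m$.
\item If $p=\omega(\log n)$, a single rule, chosen without reference to $P$, has MSE $\cO(1/N)$ on a neighborhood of each $P\in\cP_r$.
\end{enumerate}
\end{theorem}

In the second statement, the server data serve only to select a local solution of the moment equations.

\begin{theorem}[Degree at least three]
\label{thm:lower}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, let $k$ be an integer with $3\leq k\leq D$. Every nonempty open set $\cU\subseteq\cP$ satisfies
\begin{equation}
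\cR(\cU)=\Omega\!\left(\frac1N+\min\left\{\frac1{n^2(p+1)},\frac{n^{k-2}}{mn}\right\}\right).
\label{eq:lower}
\end{equation}
In the other direction, under Assumptions~\ref{ass:1}--\ref{ass:2} alone, every $P\in\cP$ has a neighborhood $\cU$ with
\begin{equation}
\cR(\cU)=\cO\!\left(\frac1N+\frac1{n^2(p+1)}\right).
\label{eq:plugin}
\end{equation}
\end{theorem}

The bound~\eqref{eq:plugin} comes from a standard plug-in bias correction. It shows that $m=\cO(n)$ workers never require server data. Beyond that scale, the two theorems give a dichotomy.

\begin{corollary}[Which losses need server data]
\label{cor:dichotomy}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, let $m=\omega(n)$.
\begin{enumerate}
\item If $D\leq2$, the pooled order is attainable with $p=0$ on an open dense subset of $\cP$.
\item If $D\geq3$, it is attainable at any given $P\in\cP$ if and only if $p=\Omega(m/n)$.
\end{enumerate}
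\end{corollary}

\begin{corollary}[Infinite degree]
\label{cor:infinite}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, let $D=\infty$. Every sufficiently small neighborhood $\cU$ of any $P\in\cP$ satisfies
\[
\cR(\cU)=\Theta\!\left(\frac1N+\frac1{n^2(p+1)}\right).
\]
For $p=0$, plain averaging attains this order.
\end{corollary}

\subsection{The pooled constant}

The pooled ERM has MSE $(1+o(1))\tr V/N$. Asking for this constant separates degree two from lower degrees.

\begin{theorem}[Efficiency]
\label{thm:constant}
Under Assumptions~\ref{ass:1}--\ref{ass:3}:
\begin{enumerate}
\item If $D\leq1$, there is a rule that, under each $P\in\cP$, returns the pooled ERM with probability $1-\cO(e^{-cn})$.
\item If $D\geq2$, $m=\omega(n)$ and $p=o(m/n)$, then every nonempty open set $\cU\subseteq\cP$ satisfies
\[
\liminf_{n\to\infty}\,\inf_{\tilde\theta}\sup_{P\in\cU}
\frac{N\,\E_P\|\tilde\theta-\theta^*(P)\|^2}{\tr V(P)}>1.
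\]
\end{enumerate}
\end{theorem}

\subsection{Implications for one-shot aggregation}

Table~\ref{tab:classes} collects the three classes.

\begin{table}[htbp]
\centering
\caption{The classification for $m=\omega(n)$. Attainability in the middle row holds on an open dense set.}
\label{tab:classes}
\small
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\columnwidth}{|c||>{\raggedright\arraybackslash}X|c|}
\hline
Degree & Local fits alone give & Pooled order needs\\
\hhline{|=||=|=|}
$D\leq1$ & The pooled estimator & Any $p\geq0$\\ \hline
$D=2$ & The pooled order, with a larger constant & Any $p\geq0$\\ \hline
$D\geq3$ & A worse order & $p=\Omega(m/n)$\\ \hline
\end{tabularx}
\end{table}

The following intuition guides the proofs. The $j$th standardized cumulant of a local fit has order $n^{-(j-2)/2}$, so $m$ fits reveal its leading coefficient to accuracy $(n^{j-2}/m)^{1/2}$. To remove a bias $b/n$ at the pooled accuracy, the server must know $b$ to accuracy $(n/m)^{1/2}$. Only cumulants of order at most three are measured this well. The bias must therefore be a function of location, covariance and skewness, and Theorem~\ref{thm:rigidity} shows that this forces $D\leq2$.

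When $D\leq2$, differentiating~\eqref{eq:degree} shows that $\nabla^jf$ is a polynomial of degree at most $j$ in $g$. Each new order of the expansion of $\hat\theta_n$ then introduces just one new moment tensor of $g$. Each new moment tensor of the local fits supplies the same number of equations.

Appendices~\ref{app:local} and~\ref{app:upper} prove the upper bounds. Appendices~\ref{app:rigidity} and~\ref{app:lower} prove the lower bounds and the corollaries.

\section{Insights through Analytical Examples}
\label{sec:examples}

The degree can usually be read off from two derivatives, as in Table~\ref{tab:examples}. In the first three subsections, we take domains that contain a point with $g=0$ and the other properties in Assumption~\ref{ass:3}.

\begin{table}[htbp]
\centering
\caption{Degrees and server requirements for $m=\omega(n)$.}
\label{tab:examples}
\small
\setlength{\tabcolsep}{3pt}
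\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\columnwidth}{|>{\raggedright\arraybackslash}X||c|c|}
\hline
Loss & $D$ & Server data\\
\hhline{|=||=|=|}
Penalized mean & $0$ & None\\ \hline
Log-cosh & $2$ & None\\ \hline
Entropic transport, penalized portfolio & $2$ & None\\ \hline
Pseudo-Huber & $\infty$ & $\Omega(m/n)$\\ \hline
Least squares, logistic & $\infty$ & $\Omega(m/n)$\\ \hline
\end{tabularx}
\end{table}

\subsection{A penalized mean}

The loss $(\theta-x)^2/2+\theta^4/4$ is used in~\cite{source} to show that sample-size weighting can require server data once $m=\omega(n^3)$. Here $h=1+3\theta^2$, so $D=0$. The quantity $\theta_i+\theta_i^3$ is the local sample mean, and the server recovers the pooled ERM from these quantities. The requirement in this example is thus a feature of the weighting rule.

\subsection{Two robust location losses}

The losses $\log\cosh(\theta-x)$ and $\sqrt{1+(\theta-x)^2}$ are both quadratic near their minimum and linear in the tails. Their Hessians are, respectively,
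\[
h=1-g^2\qquad\text{and}\qquad h=(1-g^2)^{3/2}.
\]
Hence log-cosh has $D=2$ and pseudo-Huber has $D=\infty$. They fall on opposite sides of Corollary~\ref{cor:dichotomy}.

For log-cosh, the first correction has a closed form. With $s_j=m^{-1}\sum_i(\theta_i-\bar\theta)^j$, set
\begin{equation}
\tilde\theta=\bar\theta-\frac{n s_3}{1+6ns_2}.
\label{eq:logcosh}
\end{equation}
This rule has MSE $\cO((mn)^{-1}+n^{-4})$ at every $P\in\cP$. It extends the pooled order from $m=\cO(n)$ to $m=\cO(n^3)$ using the same messages as averaging.

\subsection{Multivariate losses of degree two}

The dual problem of entropic optimal transport to a known discrete measure with weights $\rho_0,\ldots,\rho_d>0$ has loss
\[
f(\theta;x)=\log\Bigl(1+\sum_{j=1}^de^{\theta_j-x_j}\Bigr)-\rho^\top\theta,
\]
where $\rho=(\rho_1,\ldots,\rho_d)$ and $x$ collects the scaled cost differences. Its Hessian is $\operatorname{diag}(g+\rho)-(g+\rho)(g+\rho)^\top$.

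The penalized portfolio loss $-\log(1+\theta^\top x)+\gamma\|\theta\|^2/2$, with $\gamma>0$, has Hessian $\gamma I_d+(g-\gamma\theta)(g-\gamma\theta)^\top$. Both losses have $D=2$ in every dimension.

\subsection{Least squares and logistic regression}
\label{sec:regression}

Consider $(\theta^\top z-y)^2/2$ with $x=(z,y)$, or $\log(1+e^{-\theta^\top x})$ with $x$ the feature vector multiplied by its label. Either may carry a ridge penalty $\gamma\|\theta\|^2/2$ with $\gamma\geq0$. These losses have $D=\infty$. Theorem~\ref{thm:lower} and both corollaries hold for them on any domains satisfying Assumption~\ref{ass:1}, whether or not Assumption~\ref{ass:3} holds.

Consequently, without server data, no polynomial number of local fits removes the $n^{-2}$ term. This statement concerns neighborhoods in $\cP$, which include misspecified distributions. It does not apply to a server that knows the regression model to be correct.

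Appendix~\ref{app:examples} verifies these claims and~\eqref{eq:logcosh}.

\section{Conclusion}

With many more workers than local observations, the need for server data is decided by the degree of the loss. Degrees zero and one permit exact merging. Degree two permits the pooled order through the moments of the local fits. Every higher degree requires $\Omega(m/n)$ server observations, regardless of the aggregation rule.

The results assume analytic losses, bounded data with a density, and fixed dimension. In degree two, the general rule excludes a closed nowhere dense set of distributions, and its constants depend on $r$. We have not determined the risk on that set, the behavior of degree two for superpolynomial $m$, or the exact risk throughout the range $p=o(m/n)$ when $3\leq D<\infty$.

\clearpage
\onecolumn
\appendices
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

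\section{Moments of Local Estimators and Generic Distributions}
\label{app:local}

Every derivative of $f$ is bounded on $\Theta\times\cX$. Hence $\theta^*,H,K$ are continuous on $\cP$, and a distribution with a density that is close enough to a member of $\cP$ belongs to $\cP$.

Write $\epsilon=n^{-1/2}$ and $Z_n=\sqrt n(\hat\theta_n-\theta^*)$. A joint cumulant of entries of $\nabla^{i_1}f,\ldots,\nabla^{i_s}f$, evaluated at $(\theta^*;X)$, is said to have \emph{weight} $i_1+\cdots+i_s$. For $s=1$, it is a mean.

\begin{lemma}[Moment expansion]
\label{lem:moments}
Under Assumptions~\ref{ass:1}--\ref{ass:2}, each member of $\cP$ has a neighborhood on which the following hold uniformly.
\begin{enumerate}
\item[(a)] $\mathbb P(\|\hat\theta_n-\theta^*\|>\rho)\leq Ce^{-cn\rho^2}$ for all $\rho>0$.
\item[(b)] For fixed $j\geq1$ and $k\geq2$,
\[
\E Z_n^{\otimes j}=\sum_{l=0}^{k-2}\epsilon^lM_{j,l}+\cO(\epsilon^{k-1}),
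\]
where $M_{j,l}=0$ if $j+l$ is odd. Each entry of $M_{j,l}$ is a universal finite sum of terms, each a polynomial in $H^{-1}$ times a nonempty product of cumulants. These cumulants are entries of $K$ or have weight at least three, and their weights satisfy $\sum_i(w_i-2)=l$.
\item[(c)] Terms with a single cumulant factor occur only if $l\geq j-2$. For $l=j-2$, their sum is $(-H^{-1})^{\otimes j}$ applied to the $j$th cumulant tensor of $g$.
\item[(d)] The leading bias coefficient is
\begin{equation}
b:=M_{1,1}=H^{-1}\Bigl(\E[hH^{-1}g]-\tfrac12(\E\nabla^3f)[V]\Bigr).
\label{eq:b}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_n$ be the empirical risk. Since third derivatives are bounded, there are $c_0,\rho_0>0$ such that $\|\nabla^2F_n(\theta^*)-H\|\leq c_0$ implies $\nabla^2F_n\succeq c_0I_d$ within distance $\rho_0$ of $\theta^*$. Suppose also that $\|\nabla F_n(\theta^*)\|<c_0\rho$, where $\rho\leq\rho_0$. Then the radial derivative of $F_n$ is positive on the sphere of radius $\rho$, and convexity puts every minimizer inside it. Hoeffding's inequality gives (a) for $\rho\leq\rho_0$. Boundedness of $\Theta$ extends it to all $\rho$.

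Put $W_i=\sqrt n(\nabla^iF_n-\nabla^iF_P)(\theta^*)$. Both $W_i$ and $Z_n$ are bounded in every $L^s$. Outside an event of exponentially small probability, $\nabla F_n(\hat\theta_n)=0$. Taylor's theorem therefore gives, in every $L^s$,
\begin{equation}
Z_n=-H^{-1}\left(W_1+\sum_{i=2}^k\frac{\epsilon^{i-1}W_i[Z_n^{i-1}]}{(i-1)!}
+\sum_{i=3}^k\frac{\epsilon^{i-2}\nabla^iF_P[Z_n^{i-1}]}{(i-1)!}\right)+\cO(\epsilon^{k-1}).
\label{eq:fixed}
\end{equation}
Start from $-H^{-1}W_1$ and substitute repeatedly into the right side. By H\"older's inequality, each substitution gains a factor $\epsilon$ in the error. Up to $\cO(\epsilon^{k-1})$, this expresses $Z_n$ as a polynomial in $\epsilon^{i-1}W_i$ $(i\geq1)$ and $\epsilon^{i-2}\nabla^iF_P$ $(i\geq3)$, with coefficients polynomial in $H^{-1}$. Every monomial contains $W_1$, and the part containing nothing but $W_1$ is $-H^{-1}W_1$.

Take the $j$th tensor power and apply the moment--cumulant formula. The $W_i$ are centered. For $s\geq2$, the joint cumulant of $\epsilon^{i_1-1}W_{i_1},\ldots,\epsilon^{i_s-1}W_{i_s}$ is $\epsilon^{w-2}$ times a cumulant of weight $w=i_1+\cdots+i_s$. The factors $\epsilon^{i-2}\nabla^iF_P$ have the same form. This proves the structure in (b). The approximation of $\epsilon Z_n$ is a polynomial in sample means with coefficients free of $n$. Its moments are polynomials in $1/n$, which proves the parity statement.

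In a term with one cumulant factor, all the $W_i$ lie in one cumulant, and at least $j$ of them are copies of $W_1$. The weight is thus at least $j$, with equality only for $(-H^{-1}W_1)^{\otimes j}$. This proves (c). One substitution in~\eqref{eq:fixed} gives (d).
\end{proof}

We will check algebraic conditions at degenerate or signed measures and then transfer them to $\cP$. A \emph{pair} $(\theta,\mu)$ consists of $\theta\in\inte\Theta$ and a finite signed measure on $\cX$ with $\mu(1)=1$ and $\mu(g(\theta;\cdot))=0$. For a pair, we put $\mu_j=\mu(g^{\otimes j})$. We define $H,K$, and, when $H$ is invertible, $V,b$, by integrating against $\mu$ at $\theta$. A \emph{polynomial functional} $\Delta(\theta,\mu)$ is a polynomial in finitely many integrals $\mu(\xi_i(\theta;\cdot))$, where the $\xi_i$ are analytic near $\Theta\times\overline\cX$.

Two elementary facts will be used repeatedly. Every linear functional on a finite-dimensional space $\mathcal F$ of functions on $\cX$ is a finite combination of point evaluations. If these functions are bounded and analytic and $P$ has a density, the functional also has the form $\phi\mapsto P(v\phi)$ with $v\in\mathcal F$. Indeed, a nonzero analytic function on $\cX$ vanishes only on a null set, so the $L^2(P)$ inner product is nondegenerate on $\mathcal F$.

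\begin{lemma}[Transfer to generic distributions]
\label{lem:generic}
Suppose that a polynomial functional $\Delta$ is nonzero at a pair $(\theta',\mu')$, and that $1$ and the coordinates of $g(\theta';\cdot)$ are linearly independent. Then $\{P:\Delta(\theta^*(P),P)\neq0\}$ is open and dense in $\cP$.
\end{lemma}

\begin{proof}
Openness follows from continuity. Choose $x_0,\ldots,x_d$ so that the vectors $(1,g(\theta';x_i))$ are independent. Cramer's rule gives ratios of analytic functions $c_i(\theta)$, with $c_i(\theta')=0$, such that $\mu^\theta=\mu'+\sum_ic_i(\theta)\delta_{x_i}$ forms a pair with $\theta$. Then $\Delta(\theta,\mu^\theta)$ is a ratio of two analytic functions that are nonzero at $\theta'$. It is therefore defined and nonzero on a dense subset of $\inte\Theta$.

Let $P\in\cP$. Since $K\succ0$, for $\theta$ near $\theta^*(P)$ the implicit function theorem gives a small $\lambda$ such that the law proportional to $e^{\lambda^\top g(\theta;x)}P(dx)$ has minimizer $\theta$. After an arbitrarily small change of $P$, we may thus assume that $\theta=\theta^*(P)$ lies in that dense subset.

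Represent $\mu^\theta$ as $vP$ on the span of $1,g$ and the $\xi_i$. For small $s>0$, the distribution $(1-s+sv)P$ belongs to $\cP$ and has minimizer $\theta$. The value of $\Delta$ along this line is a polynomial in $s$ that is nonzero at $s=1$. It is therefore nonzero for arbitrarily small $s>0$.
\end{proof}

\section{Aggregation Rules}
\label{app:upper}

Suppose that $D\leq2$. By Assumption~\ref{ass:3}, the range of $g(\theta^\circ;\cdot)$ contains an open set, so the monomials in $g(\theta^\circ;\cdot)$ are linearly independent. Choose interpolation points in $\cX$ for the monomials of degree at most two. Their evaluation determinant $\varpi(\theta)$ is analytic, and $\varpi(\theta^\circ)\neq0$.

Interpolating $h$ defines a quadratic polynomial $Q_\theta$ such that $\varpi Q_\theta$ has analytic coefficients. The identity $\varpi h=\varpi Q_\theta(g)$ holds on an open set of parameters, hence everywhere. Thus~\eqref{eq:degree} holds whenever $\varpi(\theta)\neq0$. By the chain rule and induction,
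\begin{equation}
\nabla^jf\text{ is a polynomial of degree at most }j\text{ in }g,
\label{eq:closure}
\end{equation}
with coefficients that are analytic in $\theta$ after multiplication by a power of $\varpi$.

Two consequences follow. First, $H=H(\theta,K)$ is affine in $K$. Second, a cumulant of weight $w$ is a polynomial in $\mu_2,\ldots,\mu_w$, in which $\mu_w$ occurs linearly with a coefficient depending only on $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $p\geq mn$, return $\theta_0$, which has MSE $\cO(1/N)$. We may therefore assume $N\leq2mn$. Put $k=r+1$.

\textit{Step 1: Moment equations.}
The server computes $T=(T_1,\ldots,T_k)$, where
\[
T_1=\sqrt n\,\bar\theta,\qquad
T_j=\frac1m\sum_{i=1}^m\bigl(\sqrt n(\theta_i-\bar\theta)\bigr)^{\otimes j}\quad(j\geq2).
\]
The population counterparts are $\tau_1=\theta^*/\epsilon+\E Z_n$ and $\tau_j=\E(Z_n-\E Z_n)^{\otimes j}$. By Lemma~\ref{lem:moments}(a), each empirical moment of $m$ copies of $Z_n$ has error $\cO(m^{-1/2})$ in every $L^s$. Hence
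\begin{equation}
\E\|T-\tau\|^2=\cO(1/m).
\label{eq:sampling}
\end{equation}
Let $\zeta=(\theta,\mu_2,\ldots,\mu_k)$, where the $\mu_j$ are symmetric tensors and $\mu_2=K$. Write $\zeta_P$ for its value under $P$. If $\varpi(\theta^*)\neq0$, Lemma~\ref{lem:moments} and~\eqref{eq:closure} give $\tau=\Psi_n(\zeta_P)+\cO(\epsilon^{k-1})$ for a known function
\[
\Psi_n(\zeta)=(\theta/\epsilon,0,\ldots,0)+\sum_{l=0}^{k-2}\epsilon^l\psi_l(\theta,\mu_2,\ldots,\mu_{l+2}).
\]
The $\psi_l$ are smooth wherever $\varpi(\theta)\det H(\theta,K)\neq0$. For $l\geq1$, the tensor $\mu_{l+2}$ can enter a term of $\psi_l$ only through a cumulant of weight $l+2$. All other cumulants in that term are then entries of $K$. Therefore
\[
\psi_l=L_{l+2}(\theta,K)\mu_{l+2}+\text{a function of }(\theta,\mu_2,\ldots,\mu_{l+1}),
\]
where $L_{l+2}$ is a linear map. Let $L_2=\partial_K\psi_0$, let $L_1$ be the inclusion into the first block, and form the square matrix $L=(L_1,\ldots,L_k)$. In the coordinates
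\[
y_1=\theta/\epsilon,\qquad y_j=\epsilon^{j-2}\mu_j\quad(2\leq j\leq k),
\]
we obtain
\begin{equation}
\partial_y\Psi_n=L(\theta,K)+\cO(\epsilon),
\label{eq:jacobian}
\end{equation}
uniformly for $\zeta$ in compact subsets of the domain.

\textit{Step 2: Generic invertibility.}
Evaluate $L$ at the pair $(\theta^\circ,\delta_{x^\circ})$, where $K=0$ and $H=h(\theta^\circ;x^\circ)\succ0$. Only terms with a single cumulant factor contribute to $L_2,\ldots,L_k$. Passing from raw to central moments of order $j\geq2$ adds only terms with at least two factors. By Lemma~\ref{lem:moments}(c), $L$ is block upper triangular, with diagonal blocks $I_d$ and $(-H^{-1})^{\otimes j}$ for $2\leq j\leq k$. It is therefore invertible.

Multiplying $\det L$ by a sufficiently high power of $\varpi\det H$ gives a polynomial functional that vanishes wherever $\varpi$ does. By Lemma~\ref{lem:generic}, the set $\cP_r$ on which $\varpi(\theta^*)\neq0$ and $\det L\neq0$ is open and dense.

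\textit{Step 3: The rule.}
Fix $P_0\in\cP_r$, and let $2c_0$ be the least singular value of $L$ at $P_0$. Let $\mathcal Z$ be the compact convex set on which $(\theta,K)$ lies in a small closed ball about its value at $P_0$ and $\|\mu_j\|\leq\sup\|g\|^j$ for $j\geq3$. If the ball is small and $n$ is large, the Jacobian in~\eqref{eq:jacobian} stays within $c_0$ of the matrix $L$ at $P_0$. Integration along segments gives
\[
\|\Psi_n(\zeta)-\Psi_n(\zeta')\|\geq c_0\|y-y'\|\geq c_0\sqrt n\,\|\theta-\theta'\|
\qquad(\zeta,\zeta'\in\mathcal Z).
\]
Let $\tilde\theta$ be the first component of a measurable minimizer of $\|T-\Psi_n(\zeta)\|$ over $\mathcal Z$. For $P$ near $P_0$, we have $\zeta_P\in\mathcal Z$, so $c_0\sqrt n\|\tilde\theta-\theta^*\|\leq2\|T-\Psi_n(\zeta_P)\|$. Consequently,
\[
\E\|\tilde\theta-\theta^*\|^2\leq\frac Cn\left(\frac1m+\frac1{n^{k-1}}\right)\leq\frac{2C}{mn}.
\]
This proves the first statement.

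\textit{Step 4: Selecting the ball from data.}
Let $p=\omega(\log n)$. Center the ball at $\theta_0$ and the server's empirical second moment of $g(\theta_0;\cdot)$, and give it radius $\rho_n=(\log n/p)^{1/4}$. Return $\theta_0$ if $\Psi_n$ is not defined on the resulting set. By Lemma~\ref{lem:moments}(a) and Hoeffding's inequality, this ball contains $(\theta^*,K)$ except with probability $Ce^{-cp\rho_n^2}=o(1/N)$.

For $P$ close to any fixed $P_0\in\cP_r$ and large $n$, the ball then lies inside the ball of Step 3. The deterministic inequality of that step applies. The exceptional event contributes $o(1/N)$ because $\Theta$ is bounded.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:plugin}]
Fix the center $P_0$ of the neighborhood. Again assume $p<mn$ and take $k=r+1$. Lemma~\ref{lem:moments} gives
\[
\E\bar\theta-\theta^*=\sum_{l=1}^{k-2}\epsilon^{l+1}M_{1,l}+\cO(\epsilon^k).
\]
The $M_{1,l}$ are smooth functions of a finite vector $\E\xi(\theta^*;X)$, where $\xi$ consists of products of derivatives of $f$. For $p>0$, the server's empirical mean of $\xi(\theta_0;\cdot)$ estimates this vector with MSE $\cO(1/p)$. Project the estimate onto a small ball about its value at $P_0$. For $p=0$, use the center of that ball.

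The resulting estimates $\widehat M_{1,l}$ have MSE $\cO(1/(p+1))$. Hence $\bar\theta-\sum_l\epsilon^{l+1}\widehat M_{1,l}$ has MSE $\cO((mn)^{-1}+n^{-2}(p+1)^{-1}+n^{-k})$, and $n^{-k}\leq(mn)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}, first statement]
If $D\leq1$, the quadratic coefficients of $Q_\theta$ vanish by analyticity. Along short segments from $\theta^\circ$, the gradient solves an inhomogeneous linear differential equation whose coefficients do not depend on $x$. Thus
\[
g(\theta;x)=\phi(\theta)+\Phi(\theta)u(x),\qquad u=g(\theta^\circ;\cdot).
\]
Interpolation at $d+1$ data points extends $\phi$ and $\Phi$ analytically, and the identity extends to all of $\Theta$. Since $K\succ0$, the matrix $\Phi(\theta^*)$ is invertible.

Except with probability $Cme^{-cn}$, every $\theta_i$ is interior and every $\Phi(\theta_i)$ is invertible. The local mean of $u$ then equals $-\Phi(\theta_i)^{-1}\phi(\theta_i)$. The server therefore knows the gradient of the pooled empirical risk on all of $\Theta$. It returns the minimizer, which is unique outside a further event of probability $Ce^{-cN}$.
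\end{proof}

\section{Rigidity of the Bias}
\label{app:rigidity}

We first define the leading cumulants of the local fit in a way that remains meaningful when $K=0$. For a pair $(\theta,\mu)$ with $H$ invertible, put
\[
\Lambda(t,\lambda)=\log\mu\bigl(e^{\lambda^\top g(t;\cdot)}\bigr)
\]
near $(\theta,0)$, and consider the equations
\begin{equation}
\nabla_\lambda\Lambda(t,\lambda)=0,\qquad\nabla_t\Lambda(t,\lambda)=-s.
\label{eq:system}
\end{equation}
Their Jacobian at $(\theta,0)$ is $\left(\begin{smallmatrix}H&K\\0&H\end{smallmatrix}\right)$, so they have a unique local solution $(t(s),\lambda(s))$. The function $t(s)-\theta$ is the gradient of $s^\top(t(s)-\theta)+\Lambda(t(s),\lambda(s))$. We may therefore define symmetric tensors $\kappa_j$ by the Taylor series
\[
t(s)=\theta+\sum_{j\geq2}\frac{\kappa_j[s^{j-1}]}{(j-1)!}.
\]
Implicit differentiation shows that $\kappa_j$ is a polynomial in $H^{-1}$ and finitely many $\mu$-integrals of products of derivatives of $f$.

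\begin{lemma}[The first nonzero moment]
\label{lem:first}
If $\mu_1=\cdots=\mu_{j-1}=0$, then $\kappa_i=0$ for $2\leq i<j$ and $\kappa_j=(-H^{-1})^{\otimes j}\mu_j$. In particular, $\kappa_2=V$.
\end{lemma}

\begin{proof}
The second equation in~\eqref{eq:system} gives $\lambda(s)=-H^{-1}s+\cO(\|s\|^2)$. Also, $\Lambda(\theta,\lambda)=\mu_j[\lambda^j]/j!+\cO(\|\lambda\|^{j+1})$. The first equation becomes
\[
0=\frac{\mu_j[\lambda(s)^{j-1}]}{(j-1)!}+\cO(\|s\|^j)+\bigl(H+\cO(\|s\|)\bigr)(t(s)-\theta).
\]
Solving for $t(s)-\theta$ proves the claim.
\end{proof}

\begin{lemma}[A matrix identity]
\label{lem:matrix}
Let $A(z)$ be a symmetric $d\times d$ matrix of real polynomials in $z=(u,w)$, where $u\in\R^d$. If $u'^\top A(z)A(z')u=0$ for all real $z=(u,w)$ and $z'=(u',w')$, then $A=0$.
\end{lemma}

\begin{proof}
The polynomial identity also holds for complex arguments. Taking $z'=\bar z$ and using symmetry gives $\|A(z)\bar u\|^2=0$. Apply $\partial/\partial\bar u_i$ to $A(z)\bar u=0$. Since $A$ is holomorphic, its $i$th column vanishes.
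\end{proof}

A \emph{direction} at a pair is a signed measure $\nu$ with $\nu(1)=0$ and $\nu(g)=0$. It changes $\mu$ and keeps $\theta$ fixed. Write $\kappa=(\kappa_2,\ldots,\kappa_k)$. We call a pair \emph{$k$-free} if $H$ is invertible, $1$ and the coordinates of $g$ are independent, and, for some $e\in\R^d$, the differential of $(\kappa,e^\top b)$ on directions is surjective. At such a pair, the bias can be varied independently of the first $k$ leading cumulants.

\begin{theorem}[Rigidity]
\label{thm:rigidity}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, a $k$-free pair exists for every integer $k$ with $2\leq k\leq D$.
\end{theorem}

\begin{proof}
By the implicit function theorem, Assumption~\ref{ass:3} persists when $\theta^\circ$ is moved slightly and $x^\circ$ is adjusted. Since $D\geq k$, we can arrange that $h(\theta^\circ;\cdot)$ is not a polynomial of degree less than $k$ in $g(\theta^\circ;\cdot)$. Fix this parameter value. A linear change of parameter gives $h(x^\circ)=I_d$, and transforms $\kappa$ and $b$ by invertible linear maps.

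The quantities $\kappa$ and $b$ depend only on the restriction of $\mu$ to a finite-dimensional space of analytic functions. Enlarge this space to contain all polynomials of degree at most $k$ in $g$, and identify measures with their restrictions. Any linear functional on this space that annihilates $1$ and $g$ is then a direction.

Write $\delta=\delta_{x^\circ}$. The monomials in $g$ are independent. For each $2\leq j\leq k$, there is thus a direction that annihilates polynomials of degree less than $j$ and has any prescribed symmetric value on $g^{\otimes j}$. Lemma~\ref{lem:first} shows, by triangularity, that $d\kappa$ is surjective at $\delta$, and hence near $\delta$.

Suppose that no pair is $k$-free. Then $db$ vanishes on the kernel of $d\kappa$ near $\delta$. By the submersion theorem,
\begin{equation}
b=\Phi(\kappa)\quad\text{near }\delta
\label{eq:factor}
\end{equation}
for some smooth function $\Phi$. Moreover, $\Phi(0)=b(\delta)=0$ by~\eqref{eq:b}.

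Choose analytic coordinates $z=(u,w)$ centered at $x^\circ$ with $u=g(x)$. The block $w$ is absent if $d'=d$. For an analytic function $\phi$, let $\phi_{j,l}$ be the part of its Taylor series that has degree $j$ in $u$ and degree $l$ in $w$, and put $\phi_{-1,l}=0$. For each real $z$, define the functional $\nu_{j,l}^z(\phi)=\phi_{j,l}(z)$. For a constant matrix $A$,
\begin{equation}
\nu_{j,l}^z(h)=h_{j,l}(z),\qquad\nu_{j,l}^z(hAg)=h_{j-1,l}(z)Au.
\label{eq:jets}
\end{equation}

\textit{Case 1: $k\geq3$.}
Let $\nu$ be a small direction that annihilates polynomials of degree less than $k$ in $g$. At $\delta+\nu$, we have $K=0$. Equations~\eqref{eq:b} and~\eqref{eq:factor}, with Lemma~\ref{lem:first}, give
\begin{equation}
H^{-1}\nu(hH^{-1}g)=\Phi\bigl(0,\ldots,0,(-H^{-1})^{\otimes k}\nu(g^{\otimes k})\bigr),
\qquad H=I_d+\nu(h).
\label{eq:key}
\end{equation}
Let $\mathcal N$ be the space of directions that also annihilate $g^{\otimes k}$. On $\mathcal N$, the right side of~\eqref{eq:key} is zero. Replace $\nu$ by $s\nu$, take the terms of order $s$ and $s^2$, and polarize the latter. For all $\nu,\nu'\in\mathcal N$, this yields
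\begin{equation}
\nu'(hg)=0,\qquad\nu\bigl(h\,\nu'(h)\,g\bigr)+\nu'\bigl(h\,\nu(h)\,g\bigr)=0.
\label{eq:polar}
\end{equation}

Suppose that $l\geq1$ or $j>k$. Both $\nu=\nu_{j+1,l}^z$ and $\nu'=\nu_{j,l}^{z'}$ belong to $\mathcal N$. By~\eqref{eq:jets}, the identities~\eqref{eq:polar} read
\[
h_{j-1,l}(z')u'=0,\qquad
h_{j,l}(z)h_{j,l}(z')u+h_{j-1,l}(z')h_{j+1,l}(z)u'=0.
\]
Multiply the second identity on the left by $u'^\top$. Its second term vanishes by the first identity and the symmetry of $h_{j-1,l}$. Lemma~\ref{lem:matrix} now gives $h_{j,l}=0$. Thus $h=\sum_{j\leq k}h_j(u)$ near $x^\circ$, where $h_j=h_{j,0}$.

It remains to remove $h_k$. In~\eqref{eq:key}, take $\nu=s\nu_{k,0}^{z'}+s'\nu_{k+1,0}^z$. Since $h_{k+1,0}=0$, neither $H=I_d+sh_k(u')$ nor the right side depends on $s'$. Hence
\[
h_k(u)\bigl(I_d+sh_k(u')\bigr)^{-1}u=0
\]
for small $s$. Differentiating at $s=0$ gives $h_k(u)h_k(u')u=0$, so $h_k=0$ by Lemma~\ref{lem:matrix}. Therefore $h$ is a polynomial of degree less than $k$ in $g$ near $x^\circ$. By analyticity, this holds on $\cX$, a contradiction.

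\textit{Case 2: $k=2$.}
A $3$-free pair is $2$-free, so we may assume $D=2$. We may also assume that $\varpi(\theta^\circ)\neq0$, since $\theta^\circ$ was moved only slightly. Then $h=Q_\theta(g)$ has a nonzero quadratic part $h_2$. The direction $\nu_{3,0}^z$ preserves $K=0$ and $H=I_d$, so~\eqref{eq:factor} gives $h_2(u)u=0$. Differentiating this identity in a direction $v$ gives $h_2'(u)[v]u=-h_2(u)v$.

The cubic part of $\nabla^3f$ as a polynomial in $g$ is the trilinear form
\[
(v_1,v_2,v_3)\longmapsto v_1^\top h_2'(u)[h_2(u)v_3]\,v_2,
\]
which must be symmetric. Its value at $(v,u,v)$ is $-\|h_2(u)v\|^2$, and its value at $(v,v,u)$ is zero. Hence $h_2=0$, again a contradiction.
\end{proof}

\section{Lower Bounds}
\label{app:lower}

\subsection{A smooth family inside a given neighborhood}

Let $\cU\subseteq\cP$ be nonempty and open, and suppose that a $k$-free pair exists, with vector $e$. The differential of $(\kappa,e^\top b)$ has the form $\nu\mapsto(\nu(\gamma_1),\ldots,\nu(\gamma_R))$ for analytic functions $\gamma_i$ that depend on the pair. Freeness means that $1,g,\gamma_1,\ldots,\gamma_R$ are linearly independent. Their evaluation determinant at suitable fixed points is therefore nonzero. After multiplication by a power of $\det H$, this determinant is a polynomial functional.

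By Lemma~\ref{lem:generic}, the pair $(\theta^*(P),P)$ is $k$-free for an open dense set of $P$. The same lemma lets us require that $\partial_xg(\theta^*(P);x^\circ)$ has rank $d$ and, if $D=2$, that $\varpi(\theta^*(P))\neq0$. Choose such a $P\in\cU$ and write $\theta_*=\theta^*(P)$.

By analyticity, $\partial_xg(\theta_*;x)$ has rank $d$ on an open set of full measure. Approximate $P$ by a smooth density with compact support $S$ in that set. A small tilt by $e^{\lambda^\top g(\theta_*;x)}$ restores the minimizer to $\theta_*$. This produces a smooth $P_0\in\cU$ that still satisfies all the open conditions above.

Choose bounded analytic functions $v_1,\ldots,v_R$ such that the measures $v_iP_0$ are directions and are mapped to the standard basis by the differential of $(\kappa,e^\top b)$. With $g,H,K,V$ evaluated at $(\theta_*,P_0)$, define
\[
P_\eta=\Bigl(1-\alpha^\top HK^{-1}g+\sum_{i=1}^R\sigma_iv_i\Bigr)P_0,
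\qquad\eta=(\alpha,\sigma)\in\R^d\times\R^R.
\]
For small $\eta$, this distribution lies in $\cU$. Since $P_\eta(g)=-H\alpha$,
\begin{equation}
\theta^*(P_\eta)=\theta_*+\alpha+\cO(\|\alpha\|\|\eta\|),\qquad
\chi^2(P_\eta,P_0)\leq C\|\eta\|^2.
\label{eq:family}
\end{equation}

Let $\Lambda_\eta$ be the function $\Lambda$ for $P_\eta$. For $(t,\eta)$ near $(\theta_*,0)$, let $\lambda(t,\eta)$ be the smooth solution of $\nabla_\lambda\Lambda_\eta=0$, and put
\[
J(t,\eta)=-\Lambda_\eta\bigl(t,\lambda(t,\eta)\bigr).
\]
Both $J$ and $\nabla J$ vanish at $t=\theta^*(P_\eta)$. By~\eqref{eq:system}, $\nabla J$ is the inverse of $s\mapsto t(s)$. Consequently, $\nabla^2J=V(P_\eta)^{-1}$ at this point, and $(\nabla^2J,\ldots,\nabla^kJ)$ and $(\kappa_2,\ldots,\kappa_k)$ are smooth functions of each other.

\subsection{The density of a local estimator}

The next formula is of the type studied in~\cite{field,skovgaard,afr}. We need control of its derivatives in the distribution as well as in $t$.

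\begin{lemma}[Saddlepoint density]
\label{lem:density}
There is an open ball $B$ centered at $\theta_*$ such that, for small $\eta$ and large $n$, the law $\mathbb Q_\eta$ of $\hat\theta_n$ under $P_\eta$ has on $B$ the density
\[
q_n(t,\eta)=n^{d/2}\exp\{-nJ(t,\eta)+a_n(t,\eta)\}.
\]
The functions $a_n$ converge to a smooth function $a$, uniformly together with their derivatives in $(t,\eta)$ of any fixed order.
\end{lemma}

\begin{proof}
Take $B$ so small that $\partial_xg$ has rank $d$ near $\overline B\times S$. Let $\widetilde\E$ denote expectation when the observations are drawn from the tilt of $P_\eta$ by $e^{\lambda(t,\eta)^\top g(t;x)}$. Under this tilt, $g=g(t;X)$ is centered. Shrink the neighborhoods so that $\widetilde H=\widetilde\E h$ and $\widetilde K=\widetilde\E gg^\top$ are uniformly positive definite.

Let $\varphi(\xi)=\widetilde\E e^{i\xi^\top g}$. The tilted density is smooth with support in $S$, and $\|\partial_x(\xi^\top g)\|\geq c\|\xi\|$ there. One integration by parts gives $|\varphi(\xi)|\leq C/\|\xi\|$. Also, $|\varphi(\xi)|<1$ for $\xi\neq0$, because $g$ has a density. Taylor expansion at zero and compactness now give the uniform bound
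\begin{equation}
|\varphi(\xi)|\leq(1+c\|\xi\|^2)^{-1/2}.
\label{eq:cf}
\end{equation}

Put $G(t)=\sum_{j=1}^ng(t;X_j)$. Expand $\det\nabla G(t)$ by columns. Each term involves at most $d$ observations, so relabeling gives
\[
\widetilde\E\bigl[\det\nabla G(t)\,e^{i\xi^\top G(t)}\bigr]=n^d\varphi(\xi)^{n-d}E_n(\xi),
\qquad
E_n(\xi)=\widetilde\E\Bigl[\Pi_n\,e^{i\xi^\top\sum_{j\leq d}g(t;X_j)}\Bigr].
\]
Here $\Pi_n$ is a polynomial in $h(t;X_1),\ldots,h(t;X_d)$ with convergent coefficients. Its limit is the determinant whose $j$th column is the $j$th column of $h(t;X_j)$, and this limit has mean $\det\widetilde H$.

By Fourier inversion and removal of the tilt, the measure $A\mapsto\E[\det\nabla G(t)\,\mathbf 1\{G(t)\in A\}]$ has a density $w_t(y)$ for large $n$. This density is jointly continuous in $(t,y)$, and
\[
w_t(0)=n^{d/2}e^{-nJ(t,\eta)}A_n(t,\eta),\qquad
A_n=\frac1{(2\pi)^d}\int\varphi(\xi/\sqrt n)^{n-d}E_n(\xi/\sqrt n)\,d\xi.
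\]

The identities $\varphi(0)=1$ and $\nabla_\xi\varphi(0)=0$ hold for all $(t,\eta)$. Thus each parameter derivative of $\varphi(\xi/\sqrt n)$ of positive order is bounded by $n^{-1}$ times a polynomial in $\|\xi\|$. By~\eqref{eq:cf}, any fixed parameter derivative of the integrand is, for large $n$, at most
\[
C(1+\|\xi\|)^C(1+c\|\xi\|^2/n)^{-n/4}.
\]
This bound decreases with $n$ and is eventually integrable. Therefore $A_n$ has bounded derivatives of each fixed order, and dominated convergence gives
\[
A_n\longrightarrow(2\pi)^{-d/2}\det\widetilde H\,(\det\widetilde K)^{-1/2}>0.
\]
The Arzel\`a--Ascoli theorem gives the asserted convergence for $a_n=\log A_n$.

It remains to identify $w_t(0)$ as the density of $\hat\theta_n$. Let $\rho_s$ be the uniform density on the ball of radius $s$ about zero. For continuous $\phi$ with compact support in $B$, set
\[
Y_s=\int_B\phi(t)\rho_s(G(t))\det\nabla G(t)\,dt.
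\]
The gradient of a convex function is injective where its Hessian is nonsingular. A change of variables therefore gives $|Y_s|\leq\sup|\phi|$.

The map $(t,X_1,\ldots,X_n)\mapsto G(t)$ is a submersion. By the parametric form of Sard's theorem, almost surely every zero of $G$ in $\overline B$ is nondegenerate. Such a zero is the unique empirical minimizer. If there is no zero, then $\hat\theta_n\notin\overline B$ and $Y_s=0$ for small $s$. In both cases, $Y_s\to\phi(\hat\theta_n)$ as $s\to0$. Taking expectations gives $\E\phi(\hat\theta_n)=\int\phi(t)w_t(0)\,dt$.
\end{proof}

Shrink $B$ and the range of $\eta$ so that $\theta^*(P_\eta)\in B$ and $cI_d\preceq\nabla^2J\preceq CI_d$ on $B$. In particular,
\begin{equation}
q_n(t,0)\leq Cn^{d/2}e^{-cn\|t-\theta_*\|^2},\qquad\mathbb Q_0(B^c)\leq Ce^{-cn}.
\label{eq:gauss}
\end{equation}
For $\alpha=0$, substitute $t=\theta_*+\epsilon z$ in Lemma~\ref{lem:density} and expand to first order in $\epsilon$. The remainder in the density of $Z_n$ is bounded by $C\epsilon^2e^{-c\|z\|^2}$. Comparison with $\E Z_n=\epsilon b+o(\epsilon)$ gives
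\begin{equation}
b=\E[z\,\pi_\sigma(z)]=V\nabla a-\tfrac12V\nabla^3J[V],\qquad
\pi_\sigma(z)=\nabla a^\top z-\tfrac16\nabla^3J[z^3].
\label{eq:laplace}
\end{equation}
In this display, $z\sim\mathcal N(0,V)$, and all quantities are evaluated at $t=\theta_*$ and $\eta=(0,\sigma)$.

The likelihood ratio $\mathcal L_\eta=d\mathbb Q_\eta/d\mathbb Q_0$ is a conditional expectation of the likelihood ratio of the $n$ observations. Hence, also outside $B$,
\begin{equation}
|\mathcal L_\eta-1|\leq Cn\|\eta\|e^{Cn\|\eta\|}.
\label{eq:crude}
\end{equation}

\subsection{The MSE order}

\begin{proof}[Proof of~\eqref{eq:lower}]
Theorem~\ref{thm:rigidity} supplies a $k$-free pair, so the preceding construction applies. We use Le Cam's two-point bound~\cite[Ch.~2]{tsybakov}: if the server's two observation laws have Kullback--Leibler divergence at most $1/2$, the maximal MSE is at least $1/16$ of the squared distance between the targets. Taking $\sigma=0$ and $\|\alpha\|=cN^{-1/2}$ in~\eqref{eq:family} gives $\cR(\cU)\geq c/N$. We now obtain the second term.

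\textit{Step 1: Matching the log densities.}
Consider the map, between spaces of equal dimension,
\[
\Upsilon(\eta)=\bigl(\nabla J,\ldots,\nabla^kJ,\ e^\top V\nabla a\bigr)(\theta_*,\eta),
\qquad V=V(P_0).
\]
We claim that its derivative at zero is invertible. Let $(\alpha,\sigma)$ lie in its kernel. Differentiating $\nabla J(\theta^*(P_\eta),\eta)=0$ shows that the first block of the derivative is $-V^{-1}\alpha$, so $\alpha=0$. The next blocks give $d\kappa(\sigma)=0$. Since $k\geq3$, the last block and~\eqref{eq:laplace} give $d(e^\top b)(\sigma)=0$. The choice of the $v_i$ then gives $\sigma=0$, proving the claim.

Put $J_n=J-a_n/n$. Define $\Upsilon_n$ by replacing $(J,a)$ with $(J_n,a_n)$ in $\Upsilon$. Then $\Upsilon_n\to\Upsilon$ in $C^2$. By the inverse function theorem, there is $\delta_0>0$ such that, for large $n$ and every $0<\delta\leq\delta_0$, some $\eta$ satisfies
\[
\|\eta\|\leq C\delta,\qquad\Upsilon_n(\eta)=\Upsilon_n(0)+(0,\ldots,0,\delta).
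\]
The first block says that $n\nabla J(\theta_*,\eta)=\nabla a_n(\theta_*,\eta)-\nabla a_n(\theta_*,0)$. The norm of the right side is at most $C\delta$, and the last block shows that it is at least $c\delta$. The bounds on $\nabla^2J$ give
\begin{equation}
c\delta/n\leq\|\theta^*(P_\eta)-\theta_*\|\leq C\delta/n,\qquad
J(\theta_*,\eta)\leq C\delta^2/n^2.
\label{eq:separation}
\end{equation}

\textit{Step 2: The information in one message.}
On $B$, we have $\log\mathcal L_\eta=-n(J_n(\cdot,\eta)-J_n(\cdot,0))$. Its derivatives of orders $1,\ldots,k$ vanish at $\theta_*$. Its value $\ell_0$ there is $\cO(\delta)$ by~\eqref{eq:separation}. Taylor's theorem gives
\[
|\log\mathcal L_\eta(t)-\ell_0|\leq C\delta n\|t-\theta_*\|^{k+1}.
\]
Since $B$ is bounded, decreasing $\delta_0$ lets the Gaussian factor in~\eqref{eq:gauss} absorb the exponential of twice this bound. Therefore
\[
\int_B(\mathcal L_\eta-e^{\ell_0})^2\,d\mathbb Q_0
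\leq C\delta^2n^2\int_{\R^d}\|u\|^{2k+2}n^{d/2}e^{-cn\|u\|^2}\,du
\leq C\delta^2n^{1-k}.
\]
By~\eqref{eq:gauss} and~\eqref{eq:crude}, the integral over $B^c$ is at most $C\delta^2n^2e^{Cn\delta-cn}$. For small $\delta_0$, it obeys the same bound. The variance is at most the mean squared distance to any constant, so
\[
\chi^2(\mathbb Q_\eta,\mathbb Q_0)\leq C\delta^2n^{1-k}.
\]

\textit{Step 3: The full experiment.}
The divergence between the laws of everything seen by the server is at most $C\delta^2(p+mn^{1-k})$. Choose $\delta^2=c\min\{(p+1)^{-1},n^{k-1}/m\}$ with $c$ small. The two-point bound and~\eqref{eq:separation} give $\cR(\cU)\geq c\delta^2/n^2$, which is the second term of~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
The first statement is part of Theorem~\ref{thm:upper}. If $p=\Omega(m/n)$, then $n^2(p+1)=\Omega(N)$, and~\eqref{eq:plugin} gives the pooled order. Otherwise, $pn/m\to0$ along a subsequence. Along it,~\eqref{eq:lower} with $k=3$ gives
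\[
N\cR(\cU)\geq c\min\left\{\frac m{n(p+1)},\,n\right\}\longrightarrow\infty
\]
for every neighborhood $\cU$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Take $k=r+2$. Then $n^{k-2}/(mn)\geq1/n$, so~\eqref{eq:lower} matches~\eqref{eq:plugin}. By Lemma~\ref{lem:moments}, plain averaging has MSE $\cO((mn)^{-1}+n^{-2})$.
\end{proof}

\subsection{The leading constant}

We use the H\'ajek--Le Cam minimax theorem in the following form~\cite[Theorem~3.11.5]{vw}. Suppose that experiments indexed by $\vartheta\in\R^{d+1}$ are locally asymptotically normal with nonsingular information matrix $\Gamma$. Suppose also that their targets satisfy $\sqrt N(\theta_n(\vartheta)-\theta_n(0))\to A\vartheta$. Then, for any estimators, the supremum over finite sets of $\vartheta$ of the lower limit of the maximal value of $N\cdot\mathrm{MSE}$ is at least $\tr(A\Gamma^{-1}A^\top)$.

\begin{proof}[Proof of Theorem~\ref{thm:constant}, second statement]
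For $D\geq3$, apply~\eqref{eq:lower} on an open subset of $\cU$ where $\tr V$ is bounded.

Let $D=2$. Use the family above with $k=2$, keeping only the last coordinate of $\sigma$, now written as a scalar. Its direction $v_RP_0$ satisfies $dV=0$ and $\dot b:=db\neq0$. Since $H=H(\theta_*,K)$, the surjective map $dV$ factors through $dK$. These maps have targets of equal dimension, so $dK=0$ in this direction. As $K$ is affine in the distribution, $K,H,V$ are all constant along $\eta=(0,\sigma)$.

Write $u=t-\theta_*$. It follows that $J(t,(0,\sigma))-J(t,0)$ vanishes to third order in $u$. Also, $\partial_\alpha J(\theta_*,(0,\sigma))=0$. Taylor's theorem gives, on $B$,
\[
\begin{aligned}
J(t,\eta)-J(t,0)={}&-\alpha^\top V^{-1}u+\tfrac\sigma6\,\partial_\sigma\nabla^3J(\theta_*,0)[u^3]\\
&+\cO\Bigl(\|\alpha\|^2+\bigl(\|\alpha\|\|u\|+|\sigma|\|u\|^3\bigr)\bigl(\|u\|+|\sigma|\bigr)\Bigr).
\end{aligned}
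\]
Fix $\vartheta=(\alpha',\sigma')$, and set
\[
\alpha=\frac{\alpha'}{\sqrt{mn}},\qquad\sigma=\sigma'\sqrt{\frac nm},\qquad z=\sqrt n\,u.
\]
Let $\ell_0=\log\mathcal L_\eta(\theta_*)=\cO(\sqrt{n/m})$ and $\dot\pi=\partial_\sigma\pi_\sigma|_{\sigma=0}$. Expanding $a_n$ as well, we obtain
\[
\sqrt m\,(\log\mathcal L_\eta-\ell_0)=s_\vartheta(z)+o(1)(1+\|z\|^4),\qquad
s_\vartheta(z)=\alpha'^\top V^{-1}z+\sigma'\dot\pi(z).
\]
Since $\|z\|\leq C\sqrt n$ on $B$, the same Taylor bounds give $|\log\mathcal L_\eta-\ell_0|\leq o(1)(1+\|z\|^2)$ there. Together with~\eqref{eq:gauss} and~\eqref{eq:crude}, these estimates show that
\[
\sqrt m\,(e^{-\ell_0}\mathcal L_\eta-1)-s_\vartheta(Z_n)\longrightarrow0\quad\text{in }L^2(\mathbb Q_0).
\]
The polynomial $s_\vartheta$ is odd, and $Z_n$ converges to $\mathcal N(0,V)$ with all moments. Taking expectations gives $e^{-\ell_0}=1+o(m^{-1/2})$, so this factor can be dropped.

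Expanding the logarithm and applying Lindeberg's theorem now shows that the $m$ messages are locally asymptotically normal. Their information matrix is the covariance of $(V^{-1}z,\dot\pi(z))$ for $z\sim\mathcal N(0,V)$. The server sample contributes nothing in the limit, because $p\|\eta\|^2\to0$.

To ensure nonsingularity, give the server an additional independent $\mathcal N(\sigma',1)$ observation, which can only reduce the minimax risk. By~\eqref{eq:laplace}, $\E[z\dot\pi(z)]=\dot b$. The information matrix is therefore
\[
\Gamma=\begin{pmatrix}V^{-1}&V^{-1}\dot b\\ \dot b^\top V^{-1}&1+\E\dot\pi(z)^2\end{pmatrix}\succ0.
\]
The upper left block of its inverse is $V+c_1\dot b\dot b^\top$ for some $c_1>0$. Finally, $N/(mn)\to1$, $\sqrt N(\theta^*(P_\eta)-\theta_*)\to\alpha'$, and $V(P_\eta)\to V$. The minimax theorem bounds the required lower limit from below by $1+c_1\|\dot b\|^2/\tr V>1$.
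\end{proof}

\section{Analytical Example Calculations}
\label{app:examples}

\subsection{The log-cosh rule}

In dimension one, put $S_3=\E g^3$, $C_3=\E hg$ and $M_3=\E f'''$. One substitution in~\eqref{eq:fixed} gives
\[
Z_n=-\frac{W_1}H+\epsilon\left(\frac{W_1W_2}{H^2}-\frac{M_3W_1^2}{2H^3}\right)+\cO(\epsilon^2).
\]
Using the parity statement of Lemma~\ref{lem:moments}, we obtain
\[
\tau_1=\theta^*/\epsilon+\epsilon b+\cO(\epsilon^3),\qquad
\tau_2=V+\cO(\epsilon^2),\qquad
\tau_3=\epsilon\beta+\cO(\epsilon^3),
\]
where
\[
b=\frac{C_3}{H^2}-\frac{M_3K}{2H^3},\qquad
\beta=-\frac{S_3}{H^3}+\frac{6C_3K}{H^4}-\frac{3M_3K^2}{H^5}.
\]
For log-cosh, $h=1-g^2$ and $f'''=2g^3-2g$. Hence $H=1-K$, $C_3=-S_3$ and $M_3=2S_3$. Substitution gives
\[
b=-S_3/H^3,\qquad\beta=(1+6V)b.
\]
The rule~\eqref{eq:logcosh} equals $\epsilon(T_1-T_3/(1+6T_2))$. With $\tau$ in place of $T$, this is $\theta^*+\cO(\epsilon^4)$. Since $T_2,\tau_2\geq0$,
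\[
\left|\frac{T_3}{1+6T_2}-\frac{\tau_3}{1+6\tau_2}\right|\leq|T_3-\tau_3|+6|\tau_3|\,|T_2-\tau_2|.
\]
Equation~\eqref{eq:sampling} now gives MSE $\cO((mn)^{-1}+n^{-4})$.

\subsection{Least squares and logistic regression}

The proof of~\eqref{eq:lower} uses Assumption~\ref{ass:3} only to provide a point where $\partial_xg$ has rank $d$ and to provide a $k$-free pair. A $k$-free pair also exists for every $k$ if, at some interior $\theta$, the following two conditions hold:
\begin{enumerate}
\item[(i)] $\partial_xg$ has rank $d$ somewhere in $\cX$;
\item[(ii)] the functions $h_{ij}$, $i\leq j$, and $(hg)_1$ are linearly independent modulo polynomials in $g$.
\end{enumerate}
To see this, choose $\mu$ with $\mu(1)=1$, $\mu_1=\cdots=\mu_k=0$ and $\mu(h)=I_d$. As before, Lemma~\ref{lem:first} shows that $d\kappa$ is surjective. Next choose $\nu$ that annihilates $h$ and all polynomials of degree at most $k$ in $g$, with $\nu((hg)_1)=1$. Along $\mu+s\nu$, we have $\kappa=0$ and $b=\mu(hg)+s\nu(hg)$. The pair is therefore $k$-free.

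A ridge penalty adds constants to $g$ and $h$ at each fixed $\theta$. It changes $hg$ by a linear combination of $1,g,h$, so it affects neither condition. We may thus take $\gamma=0$.

For least squares, use the residual $\varrho=\theta^\top z-y$ and the features $z$ as coordinates. Then
\[
g=\varrho z,\qquad h=zz^\top,\qquad(hg)_1=\varrho\|z\|^2z_1.
\]
Condition (i) holds where $\varrho\neq0$. Monomials in $g$ have bidegree $(j,j)$ in $(\varrho,z)$. The entries of $h$ have bidegree $(0,2)$, and $(hg)_1$ has bidegree $(1,3)$. This proves (ii).

For logistic regression, take $\theta\neq0$ and put $s=(1+e^{\theta^\top x})^{-1}$. Then
\[
g=-sx,\qquad h=(s-s^2)xx^\top,\qquad(hg)_1=(s^3-s^2)\|x\|^2x_1.
\]
The determinant of $\partial_xg$ is analytic on $\R^d$ and nonzero at $x=0$, which proves (i). The function $s$ is transcendental over the polynomials in $x$, so bidegrees in $(s,x)$ are well defined. Modulo polynomials in $g$, the entries of $h$ reduce to $sx_ix_j$, of bidegree $(1,2)$, and $(hg)_1$ reduces to $-s^2\|x\|^2x_1$, of bidegree $(2,3)$. This proves (ii).

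In both examples, (ii) holds for every $\theta\neq0$, so $D=\infty$.

\end{document}
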